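# Cross-validated functional canonical regression can diverge: sharp thresholds for Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional canonical regression estimates a regression parameter function from $L$ principal component scores of both predictor and response, with $L$ chosen by leave-one-curve-out cross-validation. We determine when this procedure, without smoothing, is consistent for fully observed, centered Gaussian curves. The eigenvalues of predictor and response are assumed to be regularly spaced and of orders $j^{-\alpha}$ and $j^{-\gamma}$. The summability condition under which He, Müller, Wang and Yang derived the canonical expansion guarantees consistency if and only if $\gamma\ge\alpha$. Square integrability of the parameter function guarantees it if and only if $\gamma\ge\alpha+1$. Below these thresholds there are models in which the estimate diverges polynomially, as does the estimate from any choice of $L$ that predicts at the same rate. For a Brownian response, an integrated Brownian predictor and $\beta(s,t)=t$, the squared error is almost surely asymptotic to an explicit multiple of $n^{1/4}$.

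**Keywords:** canonical components; cross-validation; functional linear model; inconsistency; lower bound; parameter function.

## 1. Introduction

When a sample consists of pairs of curves, the dependence of one curve on the other is often described by the model
$$
Y(t)=\int_{T_1}X(s)\beta(s,t)\,ds+\varepsilon(t),\qquad t\in T_2 \tag{1}
$$
(Ramsay and Dalzell (1991)). A fit of (1) is used both to predict new responses and to read off, from the estimated surface, which parts of $X$ act on which parts of $Y$. Tuning parameters are usually chosen for the first purpose and then relied upon for the second.

He, Müller, Wang and Yang (2010) expanded $\beta$ in the canonical components of $(X,Y)$. Their Condition (C1) is equivalent to the existence of a square-integrable $\beta$, and their stronger Condition (C2) is the hypothesis for the expansion. Their estimator, *functional canonical regression* (FCR), applies canonical analysis to the first $L$ principal component scores of each process and selects $L$ by leave-one-curve-out cross-validation (Rice and Silverman (1991)). As Imaizumi and Kato (2018) point out, its asymptotic properties were not studied. We ask whether the population expansion can be strengthened to a consistency theorem for this estimator.

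Related estimators are better understood. With deterministic truncation levels, Yao, Müller and Wang (2005) proved consistency, Crambes and Mas (2013) expanded the prediction error, and Hall and Horowitz (2007) and Imaizumi and Kato (2018) obtained minimax rates for $\beta$. Hörmann and Kidziński (2015) proved consistency for a data-driven level based on the predictor eigenvalues. For scalar responses, Brunel, Mas and Roche (2016) obtained adaptive prediction by penalization. Closest to our analysis, Hall and Yang (2010) showed that cross-validating the number of components asymptotically minimizes prediction error. It is also known that tuning for prediction need not be appropriate for estimation in an inverse problem (Wahba and Wang (1990); Cavalier and Golubev (2006)).

The obstruction we find is specific to the use of one dimension for both processes. Increasing $L$ enlarges the space in which the response is represented, which helps prediction. It also forces the inversion of smaller predictor eigenvalues, which costs little in prediction and much in estimation. For Gaussian curves with regularly spaced, polynomially decaying eigenvalues, we show that cross-validated FCR is consistent exactly when the variance of $E(Y\mid X)$ beyond the $L$th *response* component is negligible relative to the $L$th *predictor* eigenvalue. In particular, (C2) guarantees consistency for equally smooth processes, whereas (C1) does not. When the predictor is smoother than the response, (C2) does not suffice either.

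Throughout, the curves are fully observed, their means are known and the smoothing steps of He et al. (2010) are omitted. Cross-validation is exact: both sets of eigenfunctions are recomputed for every deleted pair, and all $L\le n-1$ are candidates.

Section 2 describes the model and the estimator. The consistency criterion, the thresholds and a lower bound for arbitrary selection rules are stated in Section 3. They rest on an expansion of the cross-validation criterion given in Section 4. Examples follow in Section 5, auxiliary results in Section 6 and proofs in Section 7.

## 2. The functional linear model and the canonical regression estimator

We write $\|\cdot\|$ for $L_2$, Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|_{\rm op}$ for the operator norm. A prime denotes the adjoint, and $\Pi^\perp=I-\Pi$ for an orthogonal projection $\Pi$. A kernel on $T_1\times T_2$ is identified with an operator from $L_2(T_2)$ to $L_2(T_1)$. Positive constants $c,C$ may change from line to line and depend on the model, but not on $n$ or $L$.

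Let $X$ and $Y$ have mean zero, covariance operators $A$ and $B$, and Karhunen–Loève expansions $X=\sum_m\xi_m\theta_m$ and $Y=\sum_j\zeta_j\varphi_j$. Put
$$
\lambda_m=E\xi_m^2,\qquad \mu_j=E\zeta_j^2,\qquad \sigma_{mj}=E\xi_m\zeta_j.
$$
For $q\ge0$, consider the following condition.

**Condition (S$_q$).** $\displaystyle\sum_{m,j}\frac{\sigma_{mj}^2}{\lambda_m^2\mu_j^{q}}<\infty.$

Conditions (C1) and (C2) of He et al. (2010) are (S$_0$) and (S$_1$). Under (C1), model (1) reads $Y=\beta'X+\varepsilon$, where
$$
\beta(s,t)=\sum_{m,j}\lambda_m^{-1}\sigma_{mj}\theta_m(s)\varphi_j(t).
$$
Our standing assumption is as follows.

**Condition (G).** The pair $(X,Y)$ is jointly Gaussian with mean zero, satisfies (C1), and has $\sigma^2=E\|\varepsilon\|^2>0$. For some $\alpha,\gamma>1$ and all $j$,
$$
\lambda_j\le Cj^{-\alpha},\quad \lambda_j-\lambda_{j+1}\ge cj^{-\alpha-1},\qquad
\mu_j\le Cj^{-\gamma},\quad \mu_j-\mu_{j+1}\ge cj^{-\gamma-1}. \tag{2}
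$$

This is the spacing condition of Hall and Horowitz (2007). It implies $\lambda_j\asymp j^{-\alpha}$ and $\mu_j\asymp j^{-\gamma}$. Under (G), $\varepsilon$ is independent of $X$, and its covariance operator $\Sigma$ satisfies $B=\beta'A\beta+\Sigma$.

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. Let $\hat A,\hat B,\hat R_{XY}$ be the empirical second-moment operators of the first $n$ pairs. Almost surely, $\hat A$ and $\hat B$ each have $n$ distinct positive eigenvalues.

Denote by $P_L$ and $Q_L$ the projections on the first $L$ eigenfunctions of $A$ and $B$. Let $A_L^+$ and $B_L^+$ be the inverses of $A$ and $B$ on these spans, extended by zero. Hats denote sample versions, and a superscript $(i)$ denotes the version computed from the $n-1$ pairs other than $(X_i,Y_i)$.

Canonical analysis of the two $L$-dimensional vectors of sample scores yields correlations $\hat\rho_l$ and weight functions $\hat u_l,\hat v_l$. The FCR estimator is
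$$
\hat\beta_L(s,t)=\sum_{l=1}^L\hat\rho_l\,\hat u_l(s)\,(\hat B\hat v_l)(t).
$$
We put $\hat\beta=\hat\beta_{\hat L}$, where $\hat L$ is any minimizer over $1\le L\le n-1$ of
$$
PE(L)=\frac1n\sum_{i=1}^n\big\|Y_i-\hat\beta_L^{(i)\prime}X_i\big\|^2 .
$$
The excess prediction error of a kernel $f$ on a new pair is $\mathcal E(f)=\|A^{1/2}(f-\beta)\|^2$.

The next identity is the familiar fact that reduced-rank regression of full rank is least squares (Izenman (1975)).

**Proposition 2.1.** $\hat\beta_L=\hat A_L^+\hat R_{XY}\hat Q_L$.

Without smoothing, FCR therefore coincides with the principal component estimator against which He et al. (2010) compare it. Our results apply to both.

## 3. Consistency and divergence of canonical regression

Define
$$
\tau(L)=E\|Q_L^\perp E(Y\mid X)\|^2=\sum_{j>L}\sum_m\frac{\sigma_{mj}^2}{\lambda_m},\qquad
b(L)=\mathcal E(P_L\beta Q_L)=\sum_{\max(m,j)>L}\frac{\sigma_{mj}^2}{\lambda_m}.
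$$
Both sequences are non-increasing. Under (G),
$$
\tau(L)\le CL^{1-\gamma},\qquad 0\le b(L)-\tau(L)\le\lambda_L\|P_L^\perp\beta\|^2=o(L^{-\alpha}). \tag{3}
$$

**Theorem 3.1 (Consistency criterion).** *Under (G), the following are equivalent:*

(a) $\tau(L)=o(\lambda_L)$;

(b) $\|\hat\beta-\beta\|\to0$ *almost surely;*

(c) $\|\hat\beta-\beta\|\to0$ *in probability.*

This is the case $\kappa=\alpha$ of the next result. Its first part identifies all models in which a given rate holds, in the spirit of the maxisets of Kerkyacharian and Picard (2002).

**Theorem 3.2 (Rates of convergence and divergence).** *Assume (G) and let $\kappa>1$.*

(a) *We have $\|\hat\beta-\beta\|^2=O_P(n^{(\alpha-\kappa)/(\kappa+1)})$ if and only if $b(L)=O(L^{-\kappa})$, and the bound then holds almost surely. The same is true with $o$ in place of $O$.*

(b) *If $\kappa<\alpha$ and $\tau(L)\asymp L^{-\kappa}$, then, almost surely,*
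$$
\hat L\asymp n^{1/(\kappa+1)},\qquad \mathcal E(\hat\beta)\asymp n^{-\kappa/(\kappa+1)},\qquad \|\hat\beta-\beta\|^2\asymp n^{(\alpha-\kappa)/(\kappa+1)}\to\infty .
$$

(c) *If $\kappa<\alpha$, $\tau(L)\sim c_0L^{-\kappa}$ and $\lambda_m\sim c_1m^{-\alpha}$ with $c_0,c_1>0$, then, almost surely,*
$$
\hat L\sim\Big(\frac{\kappa c_0n}{\sigma^2}\Big)^{1/(\kappa+1)},\qquad
\|\hat\beta-\beta\|^2\sim\frac{\sigma^2\hat L^{\alpha+1}}{(\alpha+1)c_1n}.
$$

We can now say exactly what a summability condition guarantees. The answer depends on the marginal distributions only through $\alpha$ and $\gamma$.

**Theorem 3.3 (Sharp thresholds).** *Fix covariance operators $A,B$ satisfying (2), let $q\ge0$, and put*
$$
\kappa_q=\gamma\max\Big\{q,\frac{\alpha+q}{\alpha+1}\Big\}.
$$

(a) *Let $(X,Y)$ have these covariance operators and satisfy (G) and (S$_q$). If $\kappa_q\ge\alpha$, then $\|\hat\beta-\beta\|\to0$ almost surely. If $1<\kappa_q<\alpha$, then $\|\hat\beta-\beta\|^2=o(n^{(\alpha-\kappa_q)/(\kappa_q+1)})$ almost surely.*

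(b) *Whenever $\max(1,\kappa_q)<\kappa<\alpha$, there is a pair with these covariance operators, satisfying (G) and (S$_q$), such that $\tau(L)\asymp L^{-\kappa}$ and*
$$
\|\hat\beta-\beta\|^2\asymp n^{(\alpha-\kappa)/(\kappa+1)}\quad\text{almost surely.}
$$
*Its canonical weight functions are multiples of eigenfunctions, and its canonical expansion is an orthogonal series converging to $\beta$.*

Thus (C1) guarantees consistency precisely when $\gamma\ge\alpha+1$, and (C2) precisely when $\gamma\ge\alpha$. No condition (S$_q$) guarantees it for all $\alpha$ and $\gamma$.

In the divergent models of Theorem 3.3(b), another rule for choosing $L$ can avoid divergence only at a polynomial cost in prediction.

**Theorem 3.4 (Lower bound for all selection rules).** *Assume (G) and $\tau(L)\asymp L^{-\kappa}$ with $1<\kappa<\alpha$. Almost surely, for all large $n$ and all $1\le L\le n-1$,*
$$
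\|\hat\beta_L-\beta\|^2\ge\frac cn\min\big\{\mathcal E(\hat\beta_L)^{-1/\kappa},\,n^{1/(\kappa+1)}\big\}^{\alpha+1}.
$$

The bound holds simultaneously in $L$, so it covers every data-driven choice, even one that uses the true distribution. A choice that matches the prediction rate $n^{-\kappa/(\kappa+1)}$ of cross-validation diverges at least at the same rate. A choice that keeps the estimate bounded has excess prediction error at least of order $n^{-\kappa/(\alpha+1)}$.

This conflict is not inherent in the model. Let $\tilde\beta_L=\hat A_L^+\hat R_{XY}$ be the estimator of Crambes and Mas (2013), which does not truncate the response. Let $\tilde\beta$ be its leave-one-curve-out cross-validated version.

**Proposition 3.5.** *Under (G), Theorem 3.2(a) holds for $\tilde\beta$ with $b(L)$ replaced by $\|A^{1/2}P_L^\perp\beta\|^2$. Moreover, $\|\tilde\beta-\beta\|\to0$ and $\mathcal E(\tilde\beta)=o(n^{-\alpha/(\alpha+1)})$ almost surely.*

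## 4. The cross-validation criterion

### 4.1. Moderate numbers of components

The index $\hat L$ minimizes $V(L)=nPE(L)-\sum_i\|\varepsilon_i\|^2$. We compare the criterion and the two losses with the non-random quantities
$$
\mathcal R_n(L)=b(L)+\frac{\sigma^2L}{n},\qquad
\mathcal M_n(L)=\|\beta-P_L\beta Q_L\|^2+\frac{\sigma^2}{n}\sum_{m\le L}\frac1{\lambda_m}.
$$

**Theorem 4.1.** *Assume (G), and let $0<r<1/2$ and $\epsilon>0$. Almost surely, for all large $n$ and all $1\le L\le n^r$,*
$$
|V(L)/n-\mathcal R_n(L)|+|\mathcal E(\hat\beta_L)-\mathcal R_n(L)|\le\epsilon\mathcal R_n(L)+n^{\epsilon-1},
$$
$$
\big|\|\hat\beta_L-\beta\|^2-\mathcal M_n(L)\big|\le\epsilon\mathcal M_n(L)+n^{\epsilon-1}.
$$

In particular, almost surely for all large $n$, if $\hat L\le n^r$, then
$$
(1-\epsilon)\mathcal R_n(\hat L)\le(1+\epsilon)\min_{L\le n^r}\mathcal R_n(L)+2n^{\epsilon-1}. \tag{4}
$$

### 4.2. Large numbers of components

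The perturbation bounds behind Theorem 4.1 are unavailable once $L$ reaches $\sqrt n$. A separate argument gives lower bounds on an overlapping range.

**Theorem 4.2.** *Assume (G), and let $r>1/\{1+\min(\alpha,\gamma)\}$. Almost surely, for all large $n$ and all $n^r<L\le n-1$,*
$$
V(L)\ge cL,\qquad \|\hat\beta_L-\beta\|^2\ge cL^{\alpha+1}/n.
$$

## 5. Application to Brownian responses

Let $T_1=T_2=[0,1]$ and $\omega_j=(j-\frac12)\pi$. Standard Brownian motion has eigenvalues $\omega_j^{-2}$ and eigenfunctions $\varphi_j(t)=\sqrt2\sin\omega_jt$. Let $W_1,W_2$ be standard Brownian motions and $g$ a standard normal variable, all independent.

**Example 5.1.** The process $X(s)=\int_s^1W_1(x)\,dx$ has eigenvalues $\omega_m^{-4}$ and eigenfunctions $\sqrt2\cos\omega_ms$. Its integral has variance $2/15$. Put
$$
Y(t)=t\int_0^1X(s)\,ds+\varepsilon(t),\qquad \varepsilon(t)=W_2(t)-tW_2(1)+\sqrt{13/15}\;tg.
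$$
Then $Y$ is a standard Brownian motion, $\beta(s,t)=t$ and $\sigma^2=41/90$. Since $(\int_0^1t\varphi_j(t)\,dt)^2=2\omega_j^{-4}$, the sum in (C2) equals $\sum_j2\omega_j^{-2}=1$. Moreover,
$$
\tau(L)=\frac4{15}\sum_{j>L}\omega_j^{-4}\sim\frac{4}{45\pi^4}L^{-3}.
$$
Theorem 3.2(c), with $\alpha=4$ and $\kappa=3$, gives
$$
\|\hat\beta-\beta\|^2\sim\frac{4}{75\pi}\Big(\frac{24n}{41}\Big)^{1/4}\quad\text{almost surely.}
$$
In contrast, $\|A^{1/2}P_L^\perp\beta\|^2\asymp L^{-5}$, so Proposition 3.5 gives $\|\tilde\beta-\beta\|^2=O(n^{-1/6})$ for the same data.

In this example the canonical variate of the response is $Y(1)$, which has no square-integrable weight function. Divergence also occurs when both weight functions are constant.

**Example 5.2.** Let $X(s)=\int_0^s\int_y^1W_1(x)\,dx\,dy$. Its eigenvalues are $\omega_m^{-6}$, and its integral has variance $17/315$. With $w(t)=t-t^2/2$, put
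$$
Y=w\int_0^1X+\varepsilon,\qquad \varepsilon=W_2-3w\int_0^1W_2+\sqrt{3-17/315}\;gw.
$$
Again $Y$ is a standard Brownian motion. Since $w$ is the image under $B$ of the constant function $1$, (C2) holds and the only non-zero canonical correlation is attained by $\int X$ and $\int Y$. Here $\alpha=6$ and $\tau(L)\asymp L^{-5}$, so $\|\hat\beta-\beta\|^2\asymp n^{1/6}$ almost surely.

**Example 5.3.** Suppose that (G) holds and both processes are standard Brownian motions. Then (C2) ensures consistency. Under (C1) alone, $\kappa_0=4/3$. The squared error is therefore always $o(n^{2/7})$, and it can have exact order $n^a$ for any $0<a<2/7$.

## 6. Additional results

Condition (G) is assumed from now on. A family of events, with polynomially many indices in $n$, holds *with overwhelming probability* (w.o.p.) if the probability that some member fails is $O(n^{-D})$ for every $D$. By the Borel–Cantelli lemma, the events then hold almost surely for all large $n$.

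Following Erdős, Knowles and Yau (2013), we write $U_1\prec U_2$ if, for each $\delta>0$, $|U_1|\le n^\delta U_2$ w.o.p. Such statements are uniform in $i$ and $L$.

Suppose that, given a $\sigma$-field $\mathcal F$, $U$ is a Hilbert-space-valued Gaussian polynomial of degree at most two. Hypercontractivity (Janson (1997), Theorem 5.10) and Minkowski's inequality bound its conditional $L_p$ norm by $p-1$ times its conditional $L_2$ norm, for $p\ge2$. By Markov's inequality,
$$
\|U\|^2\prec E(\|U\|^2\mid\mathcal F). \tag{5}
$$

We often omit the subscript $L$ from projections. The first lemma uses the head-and-tail argument familiar from random sections of ellipsoids (Hinrichs et al. (2021)).

**Lemma 6.1.** *W.o.p., for all $L\le n-1$,*
$$
cL^{-\alpha}\le\hat\lambda_L\le CL^{-\alpha},\qquad
\|A^{1/2}\hat P^\perp\|_{\rm op}^2\le CL^{-\alpha},\qquad
\|A^{1/2}\hat A_L^+A^{1/2}\|_{\rm op}\le C.
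$$
*The same holds for the deleted samples, and for $Y$ with $\gamma$ in place of $\alpha$.*

Put $z=(\lambda_L+\lambda_{L+1})/2$ and $J=(I+A/z)^{1/2}$, and define $z_Y,J_Y$ from $B$ in the same way. Thus $J\ge I$ and $A\le zJ^2$. The next lemma is a weighted form of the relative perturbation bounds of Cardot, Mas and Sarda (2007) and Jirak and Wahl (2023).

**Lemma 6.2.** *Let $r<1/2$ and $L\le n^r$. Then $\hat A\le2zJ^2$ w.o.p., and*
$$
\|J(\hat P-P)J\|+z\|J(\hat A_L^+-A_L^+)J\|\prec L/\sqrt n.
$$
*Both statements hold for the deleted samples, and $\|J(\hat P-\hat P^{(i)})J\|\prec L/n$. The analogous statements hold for $Y$.*

Let $\mathbf X:L_2(T_1)\to\mathbb R^n$ have rows $X_i$, meaning $(\mathbf Xf)_i=\langle X_i,f\rangle$. Similarly, let $\mathbf Y$, $\mathbf E$ and $\mathbf F=\mathbf X\beta$ have rows $Y_i$, $\varepsilon_i$ and $F_i=\beta'X_i$. Let $G_k$ be the standard Gaussian matrix with columns $g_m=\lambda_m^{-1/2}\mathbf X\theta_m$, $m\le k$. Let $H_0$ be the projection on the column space of $G_L$.

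Define an $n\times n$ matrix $H$ by
$$
H_{ii}=0,\qquad H_{ik}=\langle X_i,\hat A_L^{(i)+}X_k\rangle/(n-1)\quad(k\ne i).
$$
Then $\sum_kH_{ik}X_k=\hat P^{(i)}X_i$. By Proposition 2.1, the leave-one-out prediction of $Y_i$ is $\hat Q^{(i)}Z_i$, where $Z_i$ is the $i$th row of
$$
\mathbf Z=H\mathbf Y=\mathbf F+\Delta,\qquad \Delta=\mathbf D+H\mathbf E.
$$
Here $\mathbf D$ has rows $D_i=-\beta'\hat P^{(i)\perp}X_i$. Both $H$ and $\mathbf D$ depend only on $\mathbf X$.

**Lemma 6.3.** (a) *For $L\le n-1$ and non-random projections $\Pi=\Pi_L$,*
$$
\|\Delta_i\|^2\prec L^{-\alpha}+L/n,\qquad
\|\mathbf E'\Delta\|^2\prec nL^{-\alpha}+L,\qquad
\operatorname{tr}(\Pi\mathbf E'\Delta)\prec\|\Delta\Pi\|+\sqrt L.
$$

(b) *If $r<1/2$, then $\|\Delta-H_0\mathbf E+\mathbf XP^\perp\beta\|^2\prec L^{2-\alpha}+1$ for $L\le n^r$.*

(c) *If $r>0$ and $\varphi$ is fixed with $\langle\varphi,\Sigma\varphi\rangle>0$, then w.o.p. $\|\Delta\varphi\|^2\ge cL$ for $n^r<L\le n-1$.*

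## 7. Proofs

**Proof of Proposition 2.1.** Take a singular value decomposition
$$
(\hat A_L^+)^{1/2}\hat R_{XY}(\hat B_L^+)^{1/2}=\sum_{l\le L}\hat\rho_lp_lq_l'.
$$
The weight functions are $\hat u_l=(\hat A_L^+)^{1/2}p_l$ and $\hat v_l=(\hat B_L^+)^{1/2}q_l$. Hence $\hat\beta_L=\hat A_L^+\hat R_{XY}\hat B_L^+\hat B$, and $\hat B_L^+\hat B=\hat Q_L$. ∎

**Proof of Lemma 6.1.** We use two standard bounds, each valid with probability at least $1-e^{-t^2/2}$.

- The least singular value of $G_k$ is at least $|\sqrt n-\sqrt k|-t$ (Davidson and Szarek (2001), Theorem II.13).
- $\|\mathbf XP_k^\perp\|_{\rm op}\le(\sum_{m>k}\lambda_m)^{1/2}+(\sqrt n+t)\lambda_{k+1}^{1/2}$. This follows from Halko, Martinsson and Tropp (2011), Propositions 10.1 and 10.3, by finite-dimensional approximation.

Take $t=\sqrt n/4$. W.o.p., the least singular value of $G_k$ is at least $\sqrt n/4$ for all $k\le n/4$ and for $k=4n$, and
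$$
\|\mathbf XP_k^\perp\|_{\rm op}^2\le Cn(k+1)^{-\alpha},\qquad 0\le k\le n.
$$
The last bound with $k=L-1$ and the min–max principle give $\hat\lambda_L\le CL^{-\alpha}$. The lower bound follows from $\mathbf{XX}'\ge\lambda_kG_kG_k'$, with $k=L$ if $L\le n/4$ and $k=4n$ otherwise.

For $k=\lfloor n/4\rfloor$ and any $f$,
$$
\|A^{1/2}f\|\le4n^{-1/2}\|\mathbf XP_kf\|+\lambda_{k+1}^{1/2}\|f\|\le4\|\hat A^{1/2}f\|+Cn^{-\alpha/2}\|f\|.
$$
Thus $A\le C(\hat A+n^{-\alpha}I)$. Multiplying on both sides by $\hat P^\perp$, or by $(\hat A_L^+)^{1/2}$, proves the remaining bounds. The argument covers every $L$ up to the sample size, so it also applies to the deleted samples. ∎

**Proof of Lemma 6.2.** Choose a constant $K$ such that $\lambda_m\le z/2$ for $m>KL$. For $m\le KL$, (2) gives $|\lambda_m-z|\ge cz(1+|m-L|)/L$. Summing over the two ranges,
$$
\sum_m\frac{\lambda_m}{|\lambda_m-z|}\le CL\log(2L).
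$$
The operator $S=|A-z|^{1/2}$ has a bounded inverse, and the displayed sum is $E\|S^{-1}X\|^2$. Put $\Theta=S^{-1}(\hat A-A)S^{-1}$ and define $\Theta^{(i)}$ likewise. We have
$$
E\|\Theta\|^2\le3(E\|S^{-1}X\|^2)^2/n,\qquad \hat A-\hat A^{(i)}=(X_iX_i'-\hat A^{(i)})/n.
$$
By (5), $\|S^{-1}X_k\|^2\prec L$ for all $k$, and hence
$$
\|\Theta\|+\|\Theta^{(i)}\|\prec L/\sqrt n,\qquad \|\Theta-\Theta^{(i)}\|\prec L/n. \tag{6}
$$
W.o.p. these norms are at most $1/2$, and then $\hat A\le A+S^2/2\le2zJ^2$.

For complex $w$ with $|w|=z$, the operator $\Gamma_w=S^2(A-w)^{-1}$ has operator norm at most one. Let $A_k=A+S\Theta_kS$, $k=1,2$, be any two of $A,\hat A,\hat A^{(i)}$. Then $A_k-w=S(\Gamma_w^{-1}+\Theta_k)S$ is invertible. This remains true along the segment from $A$ to $A_k$, so $A_k$ has exactly $L$ eigenvalues above $z$. The resolvent identity gives
$$
(A_1-w)^{-1}-(A_2-w)^{-1}
=S(A-w)^{-1}(I+\Theta_1\Gamma_w)^{-1}(\Theta_2-\Theta_1)(I+\Gamma_w\Theta_2)^{-1}S(A-w)^{-1}.
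$$
Write $w=ze^{\mathrm it}$ with $|t|\le\pi$. Every $x$ in the spectrum of $A/z$ satisfies $|x-1|\ge c/L$. Treating $x\in[1/2,2]$ and its complement separately,
$$
\|JS(A-w)^{-1}\|_{\rm op}^2=\sup_x\frac{(1+x)|x-1|}{z\{(x-1)^2+4x\sin^2(t/2)\}}\le\frac{C}{z(L^{-1}+|t|)}.
$$
Therefore
$$
\oint_{|w|=z}\big\|J\{(A_1-w)^{-1}-(A_2-w)^{-1}\}J\big\|\,|dw|\le C\log(2L)\|\Theta_1-\Theta_2\|.
$$
The lemma follows from (6) and the formulas
$$
P^\perp=-\frac1{2\pi\mathrm i}\oint_{|w|=z}(A-w)^{-1}dw,\qquad A_L^+=\frac1{2\pi\mathrm i}\oint_{|w|=z}(A-w)^{-1}\frac{dw}w,
$$
which hold equally for $\hat A$ and $\hat A^{(i)}$. ∎

**Proof of Lemma 6.3.** (a) Condition on the predictors other than $X_i$. By (5) and Lemma 6.1,
$$
\sum_kH_{ik}^2=\frac{\langle X_i,\hat A_L^{(i)+}X_i\rangle}{n-1}\prec\frac Ln,\qquad
\|D_i\|^2\prec\|A^{1/2}\hat P^{(i)\perp}\beta\|^2\prec L^{-\alpha}.
$$
Conditioning on $\mathbf X$ now gives $\|(H\mathbf E)_i\|^2\prec L/n$. Because $H$ has zero diagonal,
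$$
E(\|\mathbf E'\Delta\|^2\mid\mathbf X)\le C(\|\mathbf D\|^2+\|H\|^2),\qquad
E(\{\operatorname{tr}(\Pi\mathbf E'\Delta)\}^2\mid\mathbf X)\le C(\|\mathbf D\Pi\|^2+\|H\|^2).
$$
Apply (5) and $\|\mathbf D\Pi\|\le\|\Delta\Pi\|+\|H\mathbf E\|$.

(b) The $i$th row of $\mathbf D+\mathbf XP^\perp\beta$ is $\beta'(\hat P^{(i)}-P)X_i$. By (5) and Lemma 6.2, its squared norm is $\prec L^{2-\alpha}/n$. Writing $G=G_L$, the same argument gives
$$
\sum_{k\ne i}\Big\{H_{ik}-\frac{(GG')_{ik}}{n-1}\Big\}^2
=\frac{\|(\hat A^{(i)})^{1/2}(\hat A_L^{(i)+}-A_L^+)X_i\|^2}{n-1}\prec\frac{L^2}{n^2}.
$$
All entries of $GG'$ are $\prec L$, so $\|H-GG'/n\|^2\prec L^2/n$. Also,
$$
\|GG'/n-H_0\|^2=\|G'G/n-I\|^2\prec L^2/n.
$$
Conditioning on $\mathbf X$, we obtain $\|(H-H_0)\mathbf E\|^2\prec L^2/n\le1$.

(c) Let $k=\lfloor\eta L\rfloor$, with $\eta\le1/4$ to be chosen. The $i$th row of $(I-H)G_k$ has entries $\lambda_m^{-1/2}\langle\hat P^{(i)\perp}X_i,\theta_m\rangle$, $m\le k$. Given the other predictors, this row is centered Gaussian. By Lemma 6.1, its covariance matrix has operator norm at most $CL^{-\alpha}/\lambda_k\le C_1\eta^\alpha$ w.o.p., with $C_1$ independent of $\eta$. A chi-squared tail bound shows that w.o.p. every row has squared norm at most $2C_1\eta^\alpha k$.

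Since $G_k'G_k\ge nI/16$ w.o.p., the restriction of $I-H$ to the column space of $G_k$ has squared Hilbert–Schmidt norm at most $32C_1\eta^\alpha k$. Fix $\eta$ so that this is at most $k/8$. Then $\|(I-H)x\|\le\|x\|/2$ on a subspace of dimension at least $k/2$. Hence at least $k/2$ singular values of $H$ are $1/2$ or larger.

Given $\mathbf X$, we have $\Delta\varphi=\mathbf D\varphi+H\mathbf E\varphi$, where $\mathbf E\varphi$ has independent $N(0,\langle\varphi,\Sigma\varphi\rangle)$ entries. Translating a centered Gaussian vector cannot increase the probability of a centered ball (Anderson (1955)). Thus $\|\Delta\varphi\|^2$ is conditionally stochastically larger than $\langle\varphi,\Sigma\varphi\rangle\chi^2_{\lceil k/2\rceil}/4$, which exceeds $cL$ w.o.p. ∎

**Proof of Theorem 4.1.** Put
$$
\nu=\min\{\alpha-1,\ \gamma-1,\ 1/r-2,\ 1/2\},\qquad d=L^{1-\nu},\qquad R=n\mathcal R_n(L).
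$$
Each of $\sqrt L$, $L^{2-\alpha}$, $L^{2-\gamma}$ and $L^3/n$ is at most $d$, and $d\le L\le R/\sigma^2$. We use repeatedly that
$$
E\|J_Y^{-1}F_i\|^2+E\|J_Y^{-1}\varepsilon_i\|^2=E\|J_Y^{-1}Y_i\|^2\le\sum_j\min(\mu_j,z_Y)\le CL^{1-\gamma}. \tag{7}
$$
Since $\beta'A\beta\le B\le z_YJ_Y^2$, Lemma 6.2 also gives
$$
n\|A^{1/2}\beta(\hat Q-Q)\|^2\prec L^{2-\gamma}\le d. \tag{8}
$$

*Step 1: replacing the deleted response projections.* For any projection $\Pi$,
$$
\|Y_i-\Pi Z_i\|^2=\|Y_i\|^2-\langle2Y_i-Z_i,\Pi Z_i\rangle.
$$
By (5), (7) and Lemma 6.3(a), $\|J_Y^{-1}Y_i\|^2+\|J_Y^{-1}Z_i\|^2\prec L^{-\nu}$. Since $\|J_Y(\hat Q-\hat Q^{(i)})J_Y\|\prec L/n$, summation over $i$ yields
$$
nPE(L)-\|\mathbf Y-\mathbf Z\hat Q\|^2\prec d. \tag{9}
$$
As $\mathbf Y-\mathbf Z=\mathbf E-\Delta$, we have the identity
$$
\|\mathbf Y-\mathbf Z\hat Q\|^2-\|\mathbf E\|^2=W(\hat Q)+\operatorname{tr}(\hat Q^\perp\Omega)-2\operatorname{tr}(\hat Q\mathbf E'\Delta), \tag{10}
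$$
where
$$
W(\Pi)=n\|A^{1/2}\beta\Pi^\perp\|^2+\|\Delta\Pi\|^2,\qquad \Omega=\mathbf Y'\mathbf Y-\mathbf E'\mathbf E-n\beta'A\beta.
$$

*Step 2: the main term.* The variable $U=\|\mathbf XP^\perp\beta Q\|^2$ has mean $n\{b(L)-\tau(L)\}$ and variance at most $CR$. Given $\mathbf X$, the variable
$$
W_0=n\tau(L)+\|H_0\mathbf EQ-\mathbf XP^\perp\beta Q\|^2
$$
has mean $n\tau(L)+U+L\operatorname{tr}(\Sigma Q)$ and variance at most $C(L+U)$. Moreover, $L\operatorname{tr}(\Sigma Q^\perp)\le Cd$. By (5), $W_0-R\prec\sqrt R+d$, so $\sqrt{W_0}-\sqrt R\prec\sqrt d$.

Lemma 6.3(b) gives $\sqrt{W(Q)}-\sqrt{W_0}\prec\sqrt d$. Next, (8) and
$$
\|\Delta\|^2\|\hat Q-Q\|^2\prec(nL^{-\alpha}+L)L^2/n\le2d
$$
give $\sqrt{W(\hat Q)}-\sqrt{W(Q)}\prec\sqrt d$. Consequently,
$$
W(\hat Q)-R\prec\sqrt{dR},\qquad \|\Delta Q\|^2\prec R. \tag{11}
$$

*Step 3: the trace terms.* The sum
$$
\operatorname{tr}(Q^\perp\Omega)=\sum_i\{\|Q^\perp F_i\|^2-\tau(L)+2\langle Q^\perp F_i,\varepsilon_i\rangle\}
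$$
is centered with variance at most $Cn\tau(L)$. It is therefore $\prec\sqrt R$. By Lemma 6.3(a) and (11), also $\operatorname{tr}(Q\mathbf E'\Delta)\prec\sqrt R$.

The operator $\Omega$ is a sum of $n$ independent centered terms, so (5) and (7) give $\|J_Y^{-1}\Omega J_Y^{-1}\|\prec\sqrt nL^{1-\gamma}$. By Cauchy–Schwarz and Lemmas 6.2 and 6.3(a),
$$
\operatorname{tr}\{(\hat Q-Q)\Omega\}\prec L^{2-\gamma}\le d,\qquad
\operatorname{tr}\{(\hat Q-Q)\mathbf E'\Delta\}\prec\sqrt d.
$$
Together with (9)–(11), this proves
$$
V(L)-R\prec\sqrt{dR}. \tag{12}
$$

*Step 4: the two losses.* Put $\hat\Xi=\hat A_L^+\mathbf X'\mathbf E/n$ and $\Xi=A_L^+\mathbf X'\mathbf E/n$. Then $\hat\beta_L=\hat P\beta\hat Q+\hat\Xi\hat Q$. With $\bar\beta=P\beta Q+\Xi Q$,
$$
\hat\beta_L-\bar\beta=(\hat P-P)\beta\hat Q+P\beta(\hat Q-Q)+(\hat\Xi-\Xi)\hat Q+\Xi(\hat Q-Q).
$$
We bound $nz\|Jf\|^2$ for each of these four terms $f$.

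- The first is $\prec L^{2-\alpha}$ by Lemma 6.2.
- The second is $\prec d$ by (8), since $zPJ^2P\le2A$.
- For the third, conditioning on $\mathbf X$ gives $nz\|J(\hat\Xi-\Xi)\|^2\prec z\|J(\hat A_L^+-A_L^+)\hat A^{1/2}\|^2\prec L^2/n$.
- The fourth is $\prec L^3/n$, since $E(nz\|J\Xi\|^2)\le2\sigma^2L$.

As $zJ^2=A+zI$, it follows that
$$
n\|A^{1/2}(\hat\beta_L-\bar\beta)\|^2+nz\|\hat\beta_L-\bar\beta\|^2\prec d. \tag{13}
$$

Put $h_m=\|Q\mathbf E'g_m\|^2/n$. Orthogonality gives
$$
n\mathcal E(\bar\beta)=nb(L)+\sum_{m\le L}h_m,\qquad
n\|\bar\beta-\beta\|^2=n\|\beta-P\beta Q\|^2+\sum_{m\le L}h_m/\lambda_m.
$$
Given $\mathbf E$, the $h_m$ are independent with mean $s^2=\|\mathbf EQ\|^2/n$ and variance at most $2s^4$. Also, $s^2-\sigma^2\prec L^{1-\gamma}+n^{-1/2}$. Hence $\sum_{m\le L}a_m(h_m-\sigma^2)\prec d$ for non-random $a_m\in[0,1]$.

Take $a_m=1$ and $a_m=z/\lambda_m$, and use (13) and $nz\mathcal M_n(L)\ge cL$. We obtain
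$$
n\mathcal E(\hat\beta_L)-R\prec\sqrt{dR},\qquad
n\|\hat\beta_L-\beta\|^2-n\mathcal M_n(L)\prec\sqrt{d\,n\mathcal M_n(L)/z}. \tag{14}
$$

Since $R\ge cL$ and $n\mathcal M_n(L)\ge cL^{\alpha+1}$, the bounds in (12) and (14) are at most $CR^{1-\nu/2}$ and $C\{n\mathcal M_n(L)\}^{1-\nu/(2\alpha+2)}$. The theorem follows from Young's inequality $n^\delta x^{1-a}\le\epsilon x/2+C_{\epsilon,a}n^{\delta/a}$, with $\delta$ sufficiently small. ∎

**Proof of Theorem 4.2.** There is a $\delta>0$ such that $n\max(L^{-\alpha},L^{-\gamma})\le n^{-\delta}L$ throughout the stated range. Lemma 6.3(a) thus gives $\|\Delta\|^2\prec L$ and $\operatorname{tr}(\mathbf E'\Delta)\prec\sqrt L$. Put
$$
U_1=\sum_i\|\hat Q^{(i)}\Delta_i\|^2,\qquad U_2=\sum_i\|\hat Q^{(i)\perp}F_i\|^2.
$$
Since $\hat Q^{(i)}Z_i-F_i=\hat Q^{(i)}\Delta_i-\hat Q^{(i)\perp}F_i=\Delta_i-\hat Q^{(i)\perp}Z_i$,
$$
V(L)=U_1+U_2-2\operatorname{tr}(\mathbf E'\Delta)+2\sum_i\langle\varepsilon_i,\hat Q^{(i)\perp}Z_i\rangle.
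$$
The error $\varepsilon_i$ is independent of $(\hat Q^{(i)},Z_i)$. By Lemma 6.1 and $\Sigma\le B$, w.o.p. $\|\Sigma^{1/2}\hat Q^{(i)\perp}\|_{\rm op}^2\le CL^{-\gamma}$. Applying (5) to each summand,
$$
\sum_i\langle\varepsilon_i,\hat Q^{(i)\perp}Z_i\rangle\prec L^{-\gamma/2}\sum_i\|\hat Q^{(i)\perp}Z_i\|\prec n^{-\delta/2}\sqrt L\,(\sqrt{U_2}+\sqrt L).
$$
Hence w.o.p. $V(L)\ge U_1-o(L)$, uniformly in $L$.

Since $0\ne\Sigma\le B$, some eigenfunction $\varphi=\varphi_j$ has $\langle\varphi,\Sigma\varphi\rangle>0$. Lemma 6.1 gives $\|\hat Q^{(i)\perp}\varphi\|^2\le CL^{-\gamma}$ w.o.p., and the same for $\hat Q$. By Lemma 6.3(c), w.o.p.
$$
U_1\ge\sum_i\langle\Delta_i,\hat Q^{(i)}\varphi\rangle^2\ge\tfrac12\|\Delta\varphi\|^2-CL^{-\gamma}\|\Delta\|^2\ge cL.
$$
This proves the first assertion.

For the second, $\hat P(\hat\beta_L-\beta)\hat Q=\hat\Xi\hat Q$, so
$$
\|\hat\beta_L-\beta\|\ge\|\hat\Xi\varphi\|-\|\hat\Xi\|\,\|\hat Q^\perp\varphi\|.
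$$
Given $\mathbf X$, we can write $\hat\Xi=\sum_{m\le L}(n\hat\lambda_m)^{-1/2}\hat\theta_me_m'$, where the $e_m$ are independent copies of $\varepsilon$. By Lemma 6.1, $\|\hat\Xi\|^2\prec L^{\alpha+1}/n$. A chi-squared bound for the terms with $L/2\le m\le L$ gives $\|\hat\Xi\varphi\|^2\ge cL^{\alpha+1}/n$ w.o.p. The subtracted term is negligible, since $\|\hat Q^\perp\varphi\|\le Cn^{-r\gamma/2}$. ∎

**Proof of Theorem 3.2.** Fix $r$ with $1/\{1+\min(\alpha,\gamma,\kappa)\}<r<1/2$, and fix $0<\epsilon<\min\{1/3,1/(\kappa+1)\}$. Put $N=n^{1/(\kappa+1)}$. Then $n^\epsilon=o(N)$ and $N=o(n^r)$, and the rate in the theorem is $N^{\alpha+1}/n=N^{\alpha-\kappa}$.

*Sufficiency in (a).* The following statements hold almost surely. If $b(L)=O(L^{-\kappa})$, Theorem 4.1 gives $V(\lceil N\rceil)=O(N)$. Theorem 4.2 then shows that $\hat L\le n^r$ eventually, and (4) gives
$$
b(\hat L)+\sigma^2\hat L/n=O(N/n). \tag{15}
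$$
If $b(L)=o(L^{-\kappa})$, comparison with $L=\lceil\eta N\rceil$ for arbitrarily small $\eta$ improves (15) to $o(N/n)$.

With $k=\lceil N\rceil$, splitting the predictor coordinates at $k$ gives
$$
\mathcal M_n(\hat L)\le b(\hat L)/\lambda_k+C\hat L^{\alpha+1}/n+\|P_k^\perp\beta\|^2.
$$
By (15), the first two terms are $O(N^{\alpha-\kappa})$, or $o(N^{\alpha-\kappa})$ in the second case. If $\kappa\le\alpha$, the last term is $o(1)$ and hence $o(N^{\alpha-\kappa})$. If $\kappa>\alpha$, it is at most $\sum_{p\ge0}b(2^pk)/\lambda_{2^{p+1}k}$, which has the required order. Now apply Theorem 4.1.

*Necessity in (a).* By Theorems 4.1 and 4.2, almost surely for all large $n$,
$$
\|\hat\beta_L-\beta\|^2\ge cL^{\alpha+1}/n-n^{\epsilon-1}\qquad\text{for all }L\le n-1. \tag{16}
$$
The assumed rate therefore implies $\hat L=O_P(N)$, respectively $\hat L=o_P(N)$. So for some $\eta>0$, respectively every $\eta>0$, and for every large $n$, the inequalities $\hat L\le\eta N$ and (4) hold together with positive probability.

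Fix an integer $M\ge4$ with $M^{\gamma-1}>2$. For a large integer $k$, take $n=\lfloor(k/\eta)^{\kappa+1}\rfloor$, so that $\eta N\le k$ and $Mk\le n^r$. On the event just described,
$$
b(k)\le\mathcal R_n(\hat L)\le2\mathcal R_n(Mk)+3n^{\epsilon-1}.
$$
The two outer expressions are non-random. Thus, for all large $k$,
$$
b(k)\le2b(Mk)+3\sigma^2M\eta^{\kappa+1}k^{-\kappa}.
$$
By (3), $2^pb(M^pk)\to0$ as $p\to\infty$. Iteration gives $b(k)\le6\sigma^2M\eta^{\kappa+1}k^{-\kappa}$, which proves both versions.

*Parts (b) and (c).* By (3), $b(L)\sim\tau(L)$. Hence (15) forces $\hat L\asymp N$, and Theorem 4.1 gives (b). Under the assumptions of (c),
$$
\frac nN\mathcal R_n(L)=c_0(L/N)^{-\kappa}+\sigma^2L/N+o(1),
$$
uniformly for $L/N$ in compact subsets of $(0,\infty)$. Since $\epsilon$ in (4) can be arbitrarily small, $\hat L/N$ tends to the unique minimizer of $c_0x^{-\kappa}+\sigma^2x$. The first term of $\mathcal M_n(\hat L)$ is bounded, and $\sum_{m\le L}\lambda_m^{-1}\sim L^{\alpha+1}/\{(\alpha+1)c_1\}$. Theorem 4.1 now gives (c). ∎

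**Proof of Theorem 3.1.** By (3), statement (a) is equivalent to $b(L)=o(L^{-\alpha})$. Apply Theorem 3.2(a) with $\kappa=\alpha$. ∎

**Proof of Theorem 3.3.** (a) Put $e_L=\sum_{j>L}\sum_m\sigma_{mj}^2/(\lambda_m^2\mu_j^q)$, so that $e_L\to0$. Bessel's inequality gives $\sum_j\sigma_{mj}^2/(\lambda_m\mu_j)\le1$ for each $m$. Splitting the sum over $m$ at any $k\ge0$,
$$
\tau(L)\le k\mu_L+\lambda_{k+1}\mu_L^qe_L.
$$
If $q\ge1$, take $k=0$. If $q<1$, take $k=\lfloor x\rfloor$ with $x=(e_L\mu_L^{q-1})^{1/(\alpha+1)}$, which gives $\tau(L)\le Cx\mu_L$. In either case $\tau(L)=o(L^{-\kappa_q})$. Apply (3) and Theorem 3.2(a) with $\kappa=\min(\kappa_q,\alpha)$.

(b) Put $a=(\gamma-\kappa)_+$. The inequalities $\gamma\alpha/(\alpha+1)\le\kappa_q<\kappa<\alpha$ imply $a<1$. For $p\ge1$, define disjoint blocks
$$
I_p=\{2^p+1,\dots,2^p+\lceil2^{pa}\rceil\},
$$
and list their union as $j(1)<j(2)<\cdots$. For $j(m)\in I_p$, define $\rho_m>0$ by
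$$
\rho_m^2=\tfrac14(1+1/m)\,2^{-p(\kappa-\gamma)_+}.
$$
Take independent bivariate normal pairs $(\xi_m,\zeta_{j(m)})$ with variances $\lambda_m,\mu_{j(m)}$ and correlation $\rho_m$. Let the remaining $\zeta_j$ be independent $N(0,\mu_j)$ variables. The resulting processes have covariance operators $A$ and $B$.

The $\rho_m$ decrease strictly and $\rho_m^2\le1/2$. They are therefore the canonical correlations, with weight functions $u_m=\lambda_m^{-1/2}\theta_m$ and $v_m=\mu_{j(m)}^{-1/2}\varphi_{j(m)}$. The terms $\rho_mu_m(s)(Bv_m)(t)$ are exactly the non-zero terms of the orthogonal series defining $\beta$.

The sum of $\rho_m^2$ over block $p$ has order $2^{p(\gamma-\kappa)}$. Hence
$$
\tau(L)=\sum_{j(m)>L}\rho_m^2\mu_{j(m)}\asymp L^{-\kappa}.
$$
In block $p$ we have $m\le p\lceil2^{pa}\rceil$, so its contribution to the sum in (S$_q$) is
$$
\sum_{j(m)\in I_p}\frac{\rho_m^2\mu_{j(m)}^{1-q}}{\lambda_m}\le Cp^\alpha2^{p(\gamma q-\kappa+a\alpha)}.
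$$
The exponent is negative because $\kappa>\kappa_q$. Thus (S$_q$) holds, and with it (C1). Since $\rho_m<1$, we also have $\sigma^2>0$. Theorem 3.2(b) completes the proof. ∎

**Proof of Theorem 3.4.** Take $r,\epsilon,N$ as in the proof of Theorem 3.2. For $L\ge N$, the claim follows from (16). For $L<N$, both $\mathcal R_n(L)$ and $\lambda_1\mathcal M_n(L)$ are at least $b(L)\ge cL^{-\kappa}\ge cN/n$. The remainders $n^{\epsilon-1}$ in Theorem 4.1 are therefore negligible, and
$$
\mathcal E(\hat\beta_L)\ge cL^{-\kappa},\qquad \|\hat\beta_L-\beta\|^2\ge cL^{\alpha+1}/n.
$$
Eliminating $L$ gives the result. ∎

**Proof of Proposition 3.5.** Set $Q=\hat Q=\hat Q^{(i)}=I$ in the definitions of $\tau,b,\mathcal R_n,\mathcal M_n$ and in the proofs of Theorems 4.1, 4.2 and 3.2(a). Terms containing a complement or a difference of response projections vanish, and all other steps are unchanged. Now $b(L)=\|A^{1/2}P_L^\perp\beta\|^2=o(L^{-\alpha})$. With $\kappa=\alpha$, this gives consistency. The $o$-version of (15) and Theorem 4.1 give the bound on $\mathcal E(\tilde\beta)$. ∎
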